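# Exponential lower bounds for bundle and path-generation algorithms in data network routing

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum-delay routing is often solved by alternating shortest path computations with a master problem over the paths found so far. We show that the number of iterations can be exponential, even if each commodity has its own model and no path is discarded. Our networks are acyclic, with $n$ arcs of equal capacity, all about half loaded. From suitable initial paths and prices, exact path generation, the Newton-cutting-plane algorithm and the proximal bundle method with bounded stepsizes need $2^{\Omega(n)}$ iterations to reach an accuracy $2^{-O(n)}$. From a slightly larger initial bundle, the bound extends to all convex stabilizing terms with condition number below an exponential threshold, and to column generation for minimum congestion. Under a heavier load, the latter methods need exponentially many iterations just to find a feasible routing.

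**Keywords** Multicommodity flows · Kleinrock delay function · Column generation · Bundle methods · Worst-case complexity

## 1 Introduction

### 1.1 The model

The routing problem studied in this paper is

$$\min\ f(y):=\sum_{j=1}^n\frac{y_j}{c_j-y_j}\qquad\text{s.t.}\quad y\in X,\quad y<c,\tag{1.1}$$

where

- the network is a directed graph with $n$ arcs, of capacities $c_j$,
- each of $K$ commodities has a source, a sink and a demand,
- $X$ is the set of total arc flows obtained by splitting each demand among the paths from its source to its sink,
- $f$ is Kleinrock's delay function; its optimal value is denoted by $f^*$.

Since Ford and Fulkerson [7], such problems have been solved by *generating* paths. A master problem over the known paths proposes arc prices, and shortest paths for these prices are added to it. The master may be solved exactly [15, 17] or be stabilized. Lemaréchal, Ouorou and Petrou [16] stabilize it with the Hessian of the smooth part of the dual function. Their algorithm, `Ncp`, solves each of their sixteen test problems with at most twelve masters.

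We ask whether a polynomial bound lies behind such observations. Is the number of masters polynomial in the size of the data and in $\log(1/\varepsilon)$, where $\varepsilon$ is the required accuracy?

### 1.2 Known complexity results: outline

Earlier results fall into three groups.

(i) Bounds polynomial in $1/\varepsilon$ hold for bundle methods in general; see [5] for example.

(ii) Linear rates hold for fully corrective Frank-Wolfe and cutting-plane methods on polytopes [14, 22]. They involve geometric constants of the kind introduced in [9], which are polynomial for a single commodity in an acyclic network with a well conditioned cost. The recent linear rate of Lin and Zhang [18] for proximal bundle methods involves the number of smooth pieces, which is exponential for a shortest path function.

(iii) Exponential lower bounds are known for the simplex method [12], also on networks [21], and for Wolfe's minimum-norm algorithm [2, 4]. These instances have polynomially many columns, so they are easy for a method that keeps every column. The exponential example for Kelley's method in [19, Sect. 3.3.2] does keep every cut. However, it uses a nonpolyhedral function, no stabilization, and an unfavorable choice among the solutions of the master. The bounds of Klein and Young [13] cover all Dantzig-Wolfe-type methods, but are polynomial.

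We know of no superpolynomial lower bound for a method that keeps all the paths returned by a shortest path oracle.

### 1.3 The results

For each large $N$ we build an acyclic network with $O(N)$ arcs of capacity 1, and $O(N)$ commodities whose demands have $O(N)$ bits. All commodities but one have at most two paths. Every flow in $X$ loads every arc to within $2^{-N}$ of $1/2$, so $f$ is almost perfectly conditioned.

We prescribe one initial path per commodity, shortest for uniform prices. Later ties may be broken arbitrarily. For some $\varepsilon=2^{-O(N)}$ we prove the following.

- Started from the free-flow prices $1/c$, `Ncp` needs $2^N/N^{O(1)}$ iterations before its paths can carry an $\varepsilon$-optimal flow (Theorem 7.3).
- Exact path generation needs at least $2^{N-1}$ iterations. Started from the uniform price 4, which is not $\varepsilon$-optimal, `Ncp` and the proximal bundle method with stepsizes up to $2^N$ make $2^{N-1}$ consecutive null-steps (Theorem 7.2).

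Suppose now that the two-path commodities are given both their paths at the start.

- The bound on null-steps holds for every convex stabilizing term of condition number at most $2^N$, even if it is chosen anew at each iteration with full knowledge of the instance (Theorem 7.1).
- Column generation for the minimum congestion linear program is exponential too (Theorem 8.1).
- With a heavier load, the methods of the last two items make $2^N-1$ iterations without any feasible routing at hand, although one exists (Corollary 8.2).

The order $2^{\Omega(n)}$ is best possible for exact path generation, since every iteration but the last finds a new path.

The construction has three ingredients. The first is a binary counter. It combines cuts in the style of Balas and Jeroslow [1] with a lexicographic objective, as in Gomory's method [10], and is arranged so that the most violated cut always makes the least progress.

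The second is a set of two-path commodities that impose linear equations on the prices. Encoding equations in flows goes back to Itai [11]. Here all arcs are identical, so none can serve as a cost-free connector. We therefore encode the equations in a two-dimensional complex, an idea related to [3], and use its incidence graph as the network.

The third is a chain of Fibonacci equations, which makes the stabilizing term too weak to influence the counter.

Section 2 recalls the algorithms. Sections 3, 4 and 5 construct the counter, the network and the demands. Section 6 shows that the masters drive the counter. The lower bounds are proved in Sects. 7 and 8, and Sect. 9 discusses their scope.

## 2 Lagrangian relaxation and master problems

From now on all capacities are 1. We write $\mathbf 1$ for a vector of ones, $s^\pm:=\max\{\pm s,0\}$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes positive constants independent of $N$, which may change from line to line. The integer $N$ is always assumed large enough.

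As in [16], the dual of (1.1) is to maximize $\theta:=\Phi+\Pi$ over $U:=\{u\ge\mathbf 1\}$, where

$$\Phi(u):=-\sum_{j=1}^n(\sqrt{u_j}-1)^2,\qquad \Pi(u):=\min_{x\in X}u^\top x .$$

Derivatives of $\Phi$ on the boundary of $U$ are taken from inside.

A *bundle* is a nonempty set of paths for each commodity. It defines the set $\hat X\subset X$ of flows that it *carries*, and the model $\hat\Pi(u):=\min_{x\in\hat X}u^\top x$. An *iteration* solves one master problem and appends one shortest path per commodity. We disregard stopping tests and consider four methods.

*Exact path generation* minimizes $f$ over $\hat X$ and calls the shortest path oracle at the gradient of $f$ at the minimizer.

*Linear column generation* minimizes the congestion $\max_j x_j$ over $\hat X$ and calls the oracle at any optimal dual solution.

*Algorithm* `Ncp` [16, Algorithm 6.1] maintains a stability center $\hat u\in U$. Let $\tilde\Phi$ be the second-order expansion of $\Phi$ at $\hat u$. Let $\tilde u$ maximize $\tilde\Phi+\hat\Pi$ over $U$, and set $\delta:=(\tilde\Phi+\hat\Pi)(\tilde u)-\theta(\hat u)$. Starting with $t=1$, the point $u_t:=\hat u+t(\tilde u-\hat u)$ undergoes the tests

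$$\theta(u_t)\ge\theta(\hat u)+\kappa t\delta,\tag{2.1}$$

$$\Pi(u_t)\le\Pi(\hat u)+t[\hat\Pi(\tilde u)-\Pi(\hat u)]-\kappa't\delta .\tag{2.2}$$

If (2.1) holds, the center moves to $u_t$ (ascent step). Otherwise, if (2.2) holds, it stays (null-step). In both cases the shortest paths at $u_t$ are appended. If neither holds, $t$ is multiplied by a factor in $[0.01,0.99]$ and the tests are repeated.

We fix $\kappa,\kappa'>0$ with $\kappa+\kappa'<1$; the experiments in [16] use $\kappa=\kappa'=0.1$. If the eigenvalues of $-\nabla^2\Phi$ lie in $[\ell,L]$ on the segment $[\hat u,\tilde u]$, backtracking ends with $t\ge0.01\,\ell/L$ [16, Lemma 7.1 and Remark 7.2].

The *proximal bundle method* replaces $\tilde\Phi(u)$ by $\hat\Phi(u)-\|u-\hat u\|^2/(2t)$, with a stepsize $t>0$. Here $\hat\Phi$ is the cutting-plane model of $\Phi$, built arc by arc or globally (`bfull` and `bhalf` in [16]). The oracle is called at the maximizer, and the center moves only if $\theta$ increases.

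## 3 A binary counter

Set $a_i:=N+i$ for $i=1,\dots,N$. For $(\tau,p)\in\mathbb R\times\mathbb R^N$, set $q_i:=a_i\tau-p_i$.

A *word* is an element of $\{0,1\}^N$. A *prefix* is a binary string $\sigma$ of length $i-1$, with $1\le i\le N$. It defines the linear form

$$\ell_\sigma(\tau,p):=2\sum_{j<i,\ \sigma_j=0}p_j+2\sum_{j<i,\ \sigma_j=1}q_j-q_i .$$

With a word $\omega$ we associate the point $p^\omega:=(a_i\omega_i)_i$. Then

$$\ell_\sigma(1,p^\omega)=2\sum_{j<i,\ \sigma_j\ne\omega_j}a_j-a_i(1-\omega_i).\tag{3.1}$$

Since $2a_j>a_i$, this number is negative exactly when $\omega$ begins with $\sigma0$. We then say that $\sigma$ *kills* $\omega$.

Given a set $\Sigma$ of prefixes, the words killed by no member of $\Sigma$ are its *survivors*. The word $1\cdots1$ always survives. The lexicographically first survivor $\omega=\omega(\Sigma)$ is given recursively by

$$\omega_i=1\iff(\omega_1,\dots,\omega_{i-1})\in\Sigma .\tag{3.2}$$

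Indeed this word survives, and any earlier word is killed at the first position where the two differ.

**Lemma 3.1** (i) *There are at least $2^{N-|\Sigma|}$ survivors.*

(ii) *Suppose $\omega=\omega(\Sigma)\neq1\cdots1$, and let $i$ be the position of its last zero. Among all prefixes, $\sigma=(\omega_1,\dots,\omega_{i-1})$ is the unique minimizer of $\ell_\sigma(1,p^\omega)$, with value $-a_i$. It kills exactly one survivor.*

*Proof* (i) Use induction on the length of the words. If $\Sigma$ contains the empty prefix, the words beginning with 1 are subject to at most $|\Sigma|-1$ other prefixes, and at least $2^{(N-1)-(|\Sigma|-1)}$ of them survive. Otherwise, each choice of the first bit leaves at least $2^{N-1-|\Sigma|}$ survivors.

(ii) The negative values in (3.1) are the numbers $-a_j$, one for each zero $\omega_j$, and $a_j$ increases with $j$. Finally, $\omega$ is both the last word beginning with $\sigma0$ and the first survivor. □

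Next we define a concave function whose maximum in $p$ selects the first survivor. Given numbers $m_i\ge1$, let

$$W_\Sigma(\tau,p):=N\tau-\sum_{i=1}^N\bigl(9^{-i}p_i+m_ip_i^-\bigr)-\max_{\sigma\in\Sigma}\ell_\sigma(\tau,p)^-,$$

an empty maximum being 0. Note that $W_\Sigma(\tau,p)\le N\tau$.

**Lemma 3.2** *Let $\tau>0$, $\omega=\omega(\Sigma)$ and $\Delta:=p-\tau p^\omega$. Then*

$$W_\Sigma(\tau,\tau p^\omega)-W_\Sigma(\tau,p)\ge\frac12\sum_{i=1}^N9^{-i}|\Delta_i| .$$

*Proof* Set $V:=\max_{\sigma\in\Sigma}\ell_\sigma(\tau,p)^-$. Since $\omega$ survives, the left-hand side equals

$$\sum_i9^{-i}\Delta_i+\sum_im_ip_i^-+V.$$

If $\omega_i=0$, then $\Delta_i^-=p_i^-$. If $\omega_i=1$, then $\sigma=(\omega_1,\dots,\omega_{i-1})$ lies in $\Sigma$ by (3.2), and $\ell_\sigma(1,p^\omega)=0$ by (3.1). Hence

$$-V\le\ell_\sigma(\tau,p)=\ell_\sigma(0,\Delta)\le\Delta_i+2\sum_{j<i}|\Delta_j| .$$

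In both cases $\Delta_i^-\le p_i^-+V+2\sum_{j<i}|\Delta_j|$. Now use $\Delta_i=|\Delta_i|-2\Delta_i^-$ and $\sum_{i>j}9^{-i}\le9^{-j}/8$:

$$\sum_i9^{-i}\Delta_i\ge\frac12\sum_i9^{-i}|\Delta_i|-2\sum_i9^{-i}p_i^--\frac V4 .$$

The result follows because $m_i\ge1$. □

## 4 The network

### 4.1 The core

The *core* is a directed graph whose nodes have heights. It consists of

- a path $r_0\to r_1\to\dots\to r_{2N}$, called the *rail* $P_*$, where $r_l$ has height $l$;
- nodes $v_i$ of height $2i-1$ for $i=1,\dots,N$, with arcs $r_0\to v_1$ and $v_i\to r_{2i}$;
- nodes $v_i^0,v_i^1$ of height $2i$ for $i<N$, with arcs $v_i\to v_i^0\to v_{i+1}$ and $v_i\to v_i^1\to v_{i+1}$.

Every arc climbs one unit of height. Besides the rail, there is exactly one path $P_\sigma$ from $r_0$ to $r_{2N}$ for each prefix $\sigma$. If $\sigma$ has length $i-1$, this path visits $v_j^{\sigma_j}$ for $j<i$ and then takes the arc $v_i\to r_{2i}$.

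Label both arcs at $v_i^0$ by $p_i$, both arcs at $v_i^1$ by $q_i$, the arc $v_i\to r_{2i}$ by $-q_i$, and all other arcs by 0. The labels sum to $\ell_\sigma(\tau,p)$ along $P_\sigma$, and to 0 along the rail.

We describe these labels by a sparse linear system. It has one unknown $s_{vw}$ per core arc, the unknowns $p_i,q_i$, and auxiliary unknowns $\tau_l,\gamma_l,\eta_l$:

$$\begin{aligned}
&s_{vw}=\text{label of }vw,\qquad p_i+q_i=\gamma_{N+i}&&(1\le i\le N),\\
&\gamma_1=\tau_1,\qquad\tau_l=\tau_{l-1},\qquad\gamma_l=\gamma_{l-1}+\tau_l&&(2\le l\le2N),\\
&\eta_1=\tau_1,\qquad\eta_2=\tau_1,\qquad\eta_l=\eta_{l-1}+\eta_{l-2}&&(3\le l\le10N).
\end{aligned}\tag{4.1}$$

Its solutions are parametrized by $\tau:=\tau_1$ and $p$. They satisfy $q_i=a_i\tau-p_i$ and $\eta_{10N}=F\tau$, where $F\ge32^N/2$ is the Fibonacci number of index $10N$.

Each equation has at most three unknowns, with coefficients $\pm1$. Each unknown occurs in a bounded number of equations.

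Give height $2i$ to $p_i,q_i,\tau_{N+i},\gamma_{N+i}$, and height 0 to the other auxiliary unknowns. The heights occurring in one equation, including those of $v$ and $w$ for $s_{vw}$, then differ by at most 2.

### 4.2 From equations to cycles

We build a simple undirected graph $\Gamma$ in three steps.

1. Take a copy of the core, with a vertex $v'$ for each node $v$, at the same height. The edge $v'w'$, oriented like the arc $vw$, represents $s_{vw}$. Represent every other unknown by an isolated oriented edge, with both ends at the height of that unknown.
2. In an equation with two or three unknowns, the edges involved are vertex-disjoint. Move all terms to one side, and join these edges into a cycle that traverses each of them forward or backward according to its sign. Each junction is a two-edge path through a new vertex, placed at the height of one of its neighbors. The new edges are called *fillers*.
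3. Add a path $o_0,o_1,\dots,o_{2N}$, with $o_l$ at height $l$. Join every earlier vertex of height $l$ to $o_l$.

The edges of step 3 form a spanning tree. Each other edge, called a *chord*, closes a fundamental cycle. We select two families of cycles.

- The *tight* cycles are those of step 2, and the fundamental cycles of the fillers and of the core edges labeled 0.
- The *probe* cycles are the fundamental cycles of $p_1,\dots,p_N$ and $\eta_{10N}$, oriented like their chords.

Each selected cycle has bounded length, and its heights differ by at most 2.

Let $g$ be an antisymmetric function on the oriented edges of $\Gamma$. Define the *value* of a chord as the sum of $g$ around its fundamental cycle. The sum of $g$ along any closed walk is then the signed sum of the values of its chords. Hence $g$ sums to zero on all tight cycles if and only if the fillers have value 0 and the other values solve (4.1).

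### 4.3 From cycles to pairs of paths

The network contains the core, and one further node for each vertex of $\Gamma$, each edge of $\Gamma$ and each selected cycle. Directed *links* lead

- from each core node $v$ to its copy $v'$,
- from each vertex to each edge containing it,
- from each edge to each selected cycle containing it.

We now assign levels. A core node has its height as level, and a vertex has its height plus one. An edge lies one level above its highest vertex, and a cycle one level above its highest edge. Each link climbs between one and three levels, and we subdivide it into that many arcs.

The resulting network has $n=O(N)$ arcs, none of them parallel, and each climbs exactly one level. So it is acyclic, and *all paths between two given nodes have the same number of arcs*. No path returns to the core after leaving it.

Two kinds of node pairs are joined by exactly two paths, each of at most six arcs.

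- A *corner* is a pair $(\alpha,Z)$, where $\alpha$ is a vertex of a selected cycle $Z$. Its first path goes through the edge of $Z$ leaving $\alpha$, and its second through the edge entering $\alpha$.
- A *seam* is a pair $(v,v'w')$, where $vw$ is a core arc. Its first path goes through $v'$, and its second through $w$ and $w'$.

With each such pair we associate a vector $b\in\mathbb R^n$: the incidence vector of its first path minus that of its second.

On each probe cycle, declare one corner *free*. Let $b_1,\dots,b_N$ be the vectors of the free corners for $p_1,\dots,p_N$, and $b_0$ the one for $\eta_{10N}$. All other corners and all seams are called *ties*. Let $H\subset\mathbb R^n$ be the subspace orthogonal to the vectors of all ties. We write $h(P)$ for the sum of $h\in\mathbb R^n$ along a path or link $P$.

**Proposition 4.1** *There is a linear map $h\mapsto(\tau,p)$ on $H$ such that*

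$$b_0^\top h=F\tau,\qquad b_i^\top h=p_i\quad(1\le i\le N),\qquad h(P_\sigma)-h(P_*)=\ell_\sigma(\tau,p).\tag{4.2}$$

*Every $(\tau,p)$ has a preimage in $H$, called its lift, whose norm is at most $C$ times that of the corresponding solution of* (4.1).

*Proof* For an edge $\alpha\beta$ of $\Gamma$, set

$$g(\alpha,\beta):=h(\alpha\to\alpha\beta)-h(\beta\to\alpha\beta).$$

Sum $b^\top h$ over the corners of a selected cycle. The links entering the cycle node cancel, and what remains is the sum of $g$ around the cycle.

For $h\in H$ this sum vanishes on tight cycles. So the chord values solve (4.1), which defines $(\tau,p)$. On a probe cycle only the free corner contributes, which gives the first two relations in (4.2).

The seam of a core arc $vw$ gives

$$h(v\to w)=g(v',w')+h(v\to v')-h(w\to w').$$

The last two terms telescope along a path. Thus $h(P_\sigma)-h(P_*)$ is the sum of $g$ along a closed walk, namely the copy of $P_\sigma$ followed by the reversed copy of the rail. This sum is $\ell_\sigma(\tau,p)$.

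Conversely, take a solution of (4.1). Give length $s_{vw}$ to each core arc. For each unknown, give its value as length to the link from the tail of its edge to that edge. Give length 0 to all other links that do not enter a cycle node. The length of a link is placed on one of its arcs. Then $g$ vanishes on the tree and on the fillers, and reproduces the solution on the other edges. Every seam has $b^\top h=0$.

For each selected cycle, give length 0 to one link entering its node, and choose the others successively around the cycle. We can thus obtain $b^\top h=0$ at all corners but one, which we take to be the free corner if there is one. On a tight cycle the last equality follows from the others, so $h\in H$.

These last lengths are bounded by the sum of the absolute values of the unknowns on the cycle. Each unknown lies on a bounded number of selected cycles, and the norm bound follows. □

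## 5 The demands

Choose a family $T$ of ties whose vectors $b_k$ form a basis of $H^\perp$. The pairs in $T$ and the free corners $1,\dots,N$ will be the *short commodities*. Let $B$ be the matrix whose rows are their vectors. These rows are independent, because $(b_i^\top h)_{1\le i\le N}$ ranges over $\mathbb R^N$ as $h$ ranges over $H$.

The next lemma will let a single oracle call find all missing paths of the short commodities. It rests on a classical property of positive definite matrices [6].

**Lemma 5.1** *There are a rational vector $\bar z$, whose entries have $O(N)$ bits, and an integer $\Lambda$ with $2^N\le\Lambda\le2^{CN}$, such that*

$$\bar z\ge\mathbf 1,\qquad BB^\top\bar z\ge\mathbf 1,\qquad\|\bar z\|_1\le\Lambda,\qquad\|\zeta\|\le\Lambda\|B^\top\zeta\|\quad\text{for all }\zeta .$$

*Proof* The matrix $Q:=BB^\top$ is positive definite. Suppose the system $z\ge\mathbf 1$, $Qz\ge\mathbf 1$ has no solution. Farkas' lemma gives $\alpha,\beta\ge0$, not both zero, with $\alpha+Q\beta=0$. Then $\beta^\top Q\beta\le0$, so $\beta=0$ and $\alpha=0$, a contradiction. Let $\bar z$ be a vertex of this system.

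The rows of $B$ have bounded norm. Every minor of $Q$ is therefore an integer satisfying

$$|\det(B_IB_J^\top)|\le\prod_{k\in I}\|b_k\|\prod_{k\in J}\|b_k\|\le2^{CN}.$$

Cramer's rule bounds the numerators and denominators of $\bar z$, and the entries of $Q^{-1}$, by $2^{CN}$. □

Fix a load $\rho\in[1/2,1)$ and set

$$z:=\Lambda^{-3}\bar z,\qquad\lambda:=\Lambda^{-5},\qquad\bar b:=\frac NF\,b_0-\sum_{i=1}^N9^{-i}b_i,\qquad\bar y:=\rho\mathbf 1 .$$

Note that $\|\bar b\|\le C$. We list the commodities together with a *reference routing*.

- Each tie $k\in T$ has demand $2z_k$, split evenly between its two paths.
- Each free corner $i=1,\dots,N$ has demand $z_i$, sent on its second path.
- The *main commodity* goes from $r_0$ to $r_{2N}$. It has demand $\lambda$, sent on the rail.
- Each arc has a *background commodity*, whose only path is that arc. These demands are chosen so that the total reference flow is $\bar y+\lambda\bar b$.

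All demands are positive, and for $\rho=1/2$ they have $O(N)$ bits. The flows in $X$ are exactly

$$x=\bar y+\lambda\bar b+B^\top\zeta+\lambda\pi,\tag{5.1}$$

where $|\zeta_k|\le z_k$ for $k\in T$, $0\le\zeta_i\le z_i$ for $1\le i\le N$, and $\pi$ is a convex combination of main paths minus the rail. In particular $\|\pi\|\le2\sqrt N$, and

$$\mathbf 1^\top(x-\bar y)=0,\qquad\|x-\bar y\|\le C\Lambda^{-2}\qquad\text{for all }x\in X.\tag{5.2}$$

Let $\bar u:=\nabla f(\bar y)=(1-\rho)^{-2}\mathbf 1$, so that $\nabla\Phi(\bar u)=-\bar y$. Define

$$\varphi(h):=\min_{x\in X}h^\top(x-\bar y),\qquad\hat\varphi(h):=\min_{x\in\hat X}h^\top(x-\bar y).$$

These functions do not depend on $\rho$. By (5.2), $\Pi(\bar u+h)=\Pi(\bar u)+\bar y^\top h+\varphi(h)$, and the same holds with $\hat\Pi$ and $\hat\varphi$. Concavity of $\Phi$ then gives

$$\theta(\bar u+th)\le\theta(\bar u)+t\varphi(h)\qquad\text{for }t>0.\tag{5.3}$$

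Adding a uniform vector to the prices does not change the shortest paths.

For any bundle, let $\Sigma$ be the set of prefixes $\sigma$ such that $P_\sigma$ is in it. We use the following terms.

- The bundle is *unfinished* if $\omega(\Sigma)\ne1\cdots1$.
- It is *complete* if it contains the rail and both paths of every short commodity.
- The *initial paths* are the rail, the background arcs and the first path of each short commodity.

For a complete bundle, (5.1) gives

$$\hat\varphi(h)=\lambda\bar b^\top h-\sum_{k\in T}z_k|b_k^\top h|-\sum_{i=1}^Nz_i(b_i^\top h)^--\lambda\max_{\sigma\in\Sigma}\bigl(h(P_\sigma)-h(P_*)\bigr)^-.\tag{5.4}$$

Taking all prefixes for $\Sigma$ gives $\varphi$. By (4.2), with $m_i:=z_i/\lambda\ge1$,

$$\hat\varphi(h)=\lambda W_\Sigma(\tau,p)\qquad\text{for }h\in H.\tag{5.5}$$

**Lemma 5.2** *Set $d:=\lambda N/F$. For every complete bundle,*

$$d/C\le\operatorname{dist}(\bar y,X)\le\operatorname{dist}(\bar y,\hat X)\le Cd .$$

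*Proof* The two distances are the maxima of $\varphi$ and $\hat\varphi$ over the unit ball. Since $z_i\ge\lambda$, (5.4) gives $\hat\varphi(h)\le d\,b_0^\top h\le Cd\|h\|$.

For the lower bound, let $h$ be the lift of $(1,p^{1\cdots1})$. In the corresponding solution of (4.1), the $\eta_l$ grow geometrically up to $F$, and the $O(N)$ other unknowns are at most $2N$ in absolute value. Hence $\|h\|\le CF$. On the other hand,

$$\varphi(h)=\lambda\Bigl(N-\sum_i9^{-i}a_i\Bigr)\ge\frac34\lambda N.\qquad\square$$

The initial paths carry the single flow $\bar y+e^1$, where $e^1:=B^\top z+\lambda\bar b$.

**Lemma 5.3** *If $\|h-e^1\|\le C\Lambda^{-4}$, then $\varphi(h)<0$. Moreover, appending shortest paths for $h$ to the initial paths gives a complete bundle with $|\Sigma|\le1$.*

*Proof* For every short commodity, Lemma 5.1 gives

$$b_k^\top h\ge\Lambda^{-3}-C\Lambda^{-4}\ge\Lambda^{-3}/2,$$

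so its second path is strictly shorter than its first. The main commodity receives one path. Finally $\|h\|\le C\Lambda^{-2}$, and (5.4) yields $\varphi(h)\le C\Lambda^{-7}-\Lambda^{-6}/2<0$. □

## 6 How the masters drive the counter

The methods of Sect. 2 have different masters, but we need only one property that they share. Call a direction $h$ *admissible* for a bundle if there is $\hat x\in\hat X$ such that $e:=\hat x-\bar y$ satisfies

$$h^\top e=\hat\varphi(h)>0,\qquad\|e\|\le2^N\operatorname{dist}(\bar y,\hat X).\tag{6.1}$$

In words, the model predicts an ascent along $h$, and some model flow that is cheapest for $h$ is within a factor $2^N$ of being closest to $\bar y$.

**Proposition 6.1** *Let $h$ be admissible for a complete, unfinished bundle. Then $\varphi(h)<0$. The main commodity has a unique shortest path for $h$, and appending it removes exactly one survivor.*

*Proof* By (6.1), Lemma 5.2 and $F\ge32^N/2$,

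$$\|e\|\le C\lambda N16^{-N}.\tag{6.2}$$

Write $\hat x$ in the form (5.1), using bundle paths only. Then $\|B^\top\zeta\|\le C\lambda\sqrt N$, so Lemma 5.1 gives

$$\|\zeta\|\le C\sqrt N\Lambda^{-4}<\Lambda^{-3}\le\min_kz_k .$$

Thus every tie in $T$ uses both its paths. Since $\hat x$ minimizes $h^\top x$ over $\hat X$, these two paths have the same length for $h$. Hence $h\in H$.

Let $(\tau,p)$ be the image of $h$. From $0<\hat\varphi(h)=\lambda W_\Sigma(\tau,p)\le\lambda N\tau$ we get $\tau>0$.

Set $\omega:=\omega(\Sigma)$ and $\Delta:=p-\tau p^\omega$, and let $h^\Delta$ be the lift of $(0,\Delta)$. The auxiliary unknowns of (4.1) vanish when $\tau=0$, so $\|h^\Delta\|\le C\|\Delta\|$. Combine Lemma 3.2, (5.5), the inequality $\hat\varphi(h-h^\Delta)\le(h-h^\Delta)^\top e$ and (6.2):

$$\frac\lambda2\,9^{-N}\|\Delta\|\le\hat\varphi(h-h^\Delta)-\hat\varphi(h)\le-e^\top h^\Delta\le C\lambda N16^{-N}\|\Delta\| .$$

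For large $N$ this forces $\Delta=0$.

By (4.2), the lengths of the main paths relative to the rail are therefore $\tau\ell_\sigma(1,p^\omega)$. Lemma 3.1(ii) identifies the shortest one and its effect on the survivors. With $i$ as in that lemma, $\varphi(h)\le\lambda\tau(N-a_i)<0$. □

We now check admissibility. When the center is $\bar u$, a stabilized master has the form

$$\max_h\ \hat\varphi(h)-\psi(h),\qquad h=u-\bar u .\tag{6.3}$$

The closed convex function $\psi$ gathers the nonlinear part of the model of $\Phi$, the stabilizing term and the constraint $u\in U$; see [8] for such general masters. We say that $\psi$ has *condition number at most $2^N$* if, for some $a>0$,

$$\psi(h)\ge\frac a2\|h\|^2\quad\text{for all }h,\qquad\psi(h)\le2^N\frac a2\|h\|^2\quad\text{for all }h\ge0.\tag{6.4}$$

For `Ncp`, (6.4) holds because $\nabla^2\Phi(\bar u)$ is a multiple of the identity.

For the proximal bundle method, $\hat\Phi$ lies between $\Phi$ and its tangent at $\bar u$, and $\|\nabla^2\Phi\|\le1/2$ on $U$. We may take $a=1/t$, and the ratio of the two quadratic bounds is $1+t/2$. So (6.4) holds whenever $t\le2^N$.

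**Lemma 6.2** *Under* (6.4), *the solution of* (6.3) *is admissible.*

*Proof* By the optimality condition, there is $e\in\hat X-\bar y$ with $h^\top e=\hat\varphi(h)$ and $e\in\partial\psi(h)$. Then $h\in\partial\psi^*(e)$, so $e$ minimizes the conjugate $\psi^*$ over $\hat X-\bar y$. Conjugating (6.4) gives

$$\frac{\|e^+\|^2}{2^{N+1}a}\le\psi^*(e)\le\frac{\operatorname{dist}(\bar y,\hat X)^2}{2a}.$$

Since $\mathbf 1^\top e=0$, we obtain

$$\|e\|\le2\|e^+\|_1\le2\sqrt n\,2^{N/2}\operatorname{dist}(\bar y,\hat X),$$

which implies the second condition in (6.1). Finally $e\ne0$ by Lemma 5.2. Thus $e^+\neq0$ and $h^\top e=\psi(h)+\psi^*(e)>0$. □

The next lemma treats the exact master, and shows that accuracy is impossible until the counter has finished. Set

$$\varepsilon:=d^5=2^{-O(N)}.$$

**Lemma 6.3** *Let $\rho=1/2$, so that $\bar u=4\cdot\mathbf 1$.*

(i) *If $\hat x$ minimizes $f$ over $\hat X$, then $h:=\nabla f(\hat x)-\bar u$ is admissible.*

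(ii) *We have $\theta(\bar u)<f^*-\varepsilon$.*

(iii) *Every flow carried by an unfinished bundle has delay larger than $f^*+\varepsilon$.*

*Proof* We have $\nabla^2f(\bar y)=16I$. By (5.2), the eigenvalues of $\nabla^2f$ lie in $[14,18]$ on the convex hull of $X\cup\{\bar y\}$, and

$$7\|x-\bar y\|^2\le f(x)-f(\bar y)\le9\|x-\bar y\|^2\qquad\text{for }x\in X.\tag{6.5}$$

(i) Because $\bar u^\top x$ is constant on $X$, the point $\hat x$ minimizes $h^\top x$ over $\hat X$. With $e:=\hat x-\bar y$, we have $h^\top e\ge14\|e\|^2>0$. Also (6.5) gives $7\|e\|^2\le9\operatorname{dist}(\bar y,\hat X)^2$.

(ii) We have $\theta(\bar u)=f(\bar y)$. By (6.5) and Lemma 5.2, $f^*-\theta(\bar u)\ge d^2/C$.

(iii) Completing the bundle enlarges $\hat X$ and leaves $\Sigma$ unchanged, so assume it is complete. Take $\hat x$ and $h$ as in (i). Proposition 6.1 provides $x\in X$ with $h^\top(x-\bar y)<0$. Hence

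$$\gamma:=\nabla f(\hat x)^\top(\hat x-x)>h^\top e\ge d^2/C .$$

By (5.2), both $\gamma=h^\top(\hat x-x)$ and $\|x-\hat x\|$ are at most 1. Moving from $\hat x$ a fraction $\gamma/18$ of the way to $x$ decreases $f$ by at least $\gamma^2/36\ge d^4/C>\varepsilon$. □

## 7 Lower bounds

### 7.1 Case of a fixed stability center

**Theorem 7.1** *Let $\rho\in[1/2,1)$. Consider a method that starts from the center $\bar u$ and a complete bundle with $|\Sigma|=s\le N$. Assume that it keeps all paths and moves its center only when $\theta$ increases. Assume also that, while the center is $\bar u$, each iteration solves* (6.3) *for some $\psi$ satisfying* (6.4), *and calls the oracle on the ray $\{\bar u+th:t>0\}$.*

*Then the first $2^{N-s}-1$ iterations are null-steps, and their masters have unfinished bundles.*

*Proof* By Lemma 3.1(i), there are initially at least $2^{N-s}$ survivors. The bundle is unfinished as long as at least two remain. In that case Lemma 6.2 and Proposition 6.1 apply. By (5.3) the center does not move, and exactly one survivor is removed. □

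For the methods used in practice, completeness need not be assumed: the first iteration provides it.

**Theorem 7.2** *Let $\rho=1/2$, and start from the initial paths. Consider*

(a) *exact path generation,*

(b) `Ncp` *with initial center $4\cdot\mathbf 1$,*

(c) *the proximal bundle method with initial center $4\cdot\mathbf 1$ and any stepsizes in $(0,2^N]$.*

*However ties are broken, none of the first $2^{N-1}$ masters has a bundle carrying a flow of delay at most $f^*+\varepsilon$. In cases* (b) *and* (c), *all these iterations are null-steps, and the dual value stays below $f^*-\varepsilon$.*

*Proof* At the first iteration, $\hat X=\{\bar y+e^1\}$ and $\|e^1\|\le C\Lambda^{-2}$.

In case (a), the oracle is called at $\bar u+16h$ with $\|h-e^1\|\le C\|e^1\|^2\le C\Lambda^{-4}$. In cases (b) and (c), the solution of (6.3) is $16e^1$ and $te^1$ respectively. The constraint $u\in U$ is inactive there, because $t\le2^N\le\Lambda$.

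By Lemma 5.3, the bundle becomes complete with $|\Sigma|\le1$. In cases (b) and (c) this iteration is a null-step, by (5.3).

The next $2^{N-1}-1$ masters have unfinished bundles. In cases (b) and (c) this is Theorem 7.1. In case (a) it follows in the same way from Lemma 6.3(i) and Proposition 6.1. Lemma 6.3(ii) and (iii) finish the proof. □

### 7.2 Case of a moving stability center

For `Ncp`, the choice of $\bar u$ as starting point is inessential. Newton steps bring the center close to $\bar u$ in $O(\log N)$ iterations. By Lemma 3.1(i), the paths collected on the way cost only a polynomial factor in the lower bound.

**Theorem 7.3** *Let $\rho=1/2$ and fix $\Omega\ge5$. Start* `Ncp` *in either of the following ways:*

(a) *from the initial paths and a center $\beta\mathbf 1$ with $1\le\beta\le4$, in particular from the free-flow prices $\mathbf 1$;*

(b) *from a complete bundle with $|\Sigma|\le1$ and any center in $[1,\Omega]^n$.*

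*Then none of the first $2^N/N^C$ masters has a bundle carrying a flow of delay at most $f^*+\varepsilon$. The constant $C$, and how large $N$ must be, depend only on $\Omega,\kappa,\kappa'$.*

*Proof* By the optimality condition of the master, there is $\hat x\in\hat X$ minimizing $\tilde u^\top x$ such that, with $e:=\hat x-\bar y$,

$$\tilde u_j=\max\bigl\{1,\ 3\hat u_j-\hat u_j^{3/2}+2\hat u_j^{3/2}e_j\bigr\}.\tag{7.1}$$

Since $3u-u^{3/2}\le4$, (5.2) shows that all iterates stay in the box $[1,\Omega]^n$. On this box the eigenvalues of $-\nabla^2\Phi$ lie in $[1/C,C]$, and the third derivatives of the summands of $\Phi$ are bounded. In particular, backtracking ends with $t\ge1/C$.

In case (a), (7.1) shows that every trial point of the first iteration is a uniform vector plus a positive multiple of $e^1$. By Lemma 5.3, the bundle then becomes complete. It is therefore enough to treat case (b).

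*Two estimates.* At any iteration, set

$$R:=\|\hat u-\bar u\|,\quad h:=\tilde u-\bar u,\quad A:=-\nabla^2\Phi(\hat u),\quad\xi:=\nabla\Phi(\bar u)-\nabla\tilde\Phi(\bar u).$$

Then $\|\xi\|\le CR^2$, and $h$ maximizes $\hat\varphi(h)-\xi^\top h-\frac12h^\top Ah$ subject to $\bar u+h\in U$. Comparing with $h=0$ and using Lemma 5.2,

$$\|h\|\le C(d+R^2).\tag{7.2}$$

Next, suppose both (2.1) and (2.2) fail at $t=1$. Then

$$(1-\kappa-\kappa')\delta<\tilde\Phi(\tilde u)-\Phi(\tilde u)\le C\|\tilde u-\hat u\|^3 .$$

Strong concavity of the model gives $\delta\ge\|\tilde u-\hat u\|^2/C$, so $\|\tilde u-\hat u\|\ge1/C$. In view of (7.2), there is a constant $R_0>0$ such that *no backtracking occurs when $R\le R_0$*.

*Late iterations.* Call an iteration *late* if $R^2\le\nu d$, where $\nu\in(0,1)$ is a small constant fixed below. Then $\|h\|\le Cd$ by (7.2). The constraint $u\in U$ is thus inactive, and $e=\xi+Ah$. Together with Lemma 5.2, this gives

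$$d/C\le\|e\|\le Cd\le2^N\operatorname{dist}(\bar y,\hat X).$$

Moreover,

$$\hat\varphi(h)=h^\top e=(e-\xi)^\top A^{-1}e\ge\|e\|\bigl(\|e\|/C-C\nu d\bigr).$$

We fix $\nu$ so that the last expression is positive. Then $h$ is admissible.

There is no backtracking, so the oracle is called at $\bar u+h$. The next center is $\hat u$ or $\bar u+h$. Since $\|h\|^2\le Cd^2\le\nu d$, the next iteration is late again.

*Early iterations.* Suppose now $R^2>\nu d$, and set $D:=\theta(\bar u)-\theta(\hat u)$. Strong concavity of $\Phi$ and Lemma 5.2 give $D\ge R^2/C-CdR$. Since $d<R\sqrt{d/\nu}$, it follows that $D\ge R^2/C$.

On the box, the model is at least $\theta(u)-C\|u-\hat u\|^2$. Evaluating it at $\hat u+s(\bar u-\hat u)$ gives $\delta\ge sD-Cs^2R^2$ for $s\in[0,1]$. Choosing a small constant $s$, we obtain

$$\delta\ge D/C\qquad\text{and}\qquad\delta\ge R^2/C.\tag{7.3}$$

Suppose (2.2) holds for some $t$. Concavity of $\Pi$ then gives $\kappa'\delta\le\hat\Pi(\tilde u)-\Pi(\tilde u)$. The bundle is complete, so only the main commodity contributes to this difference. By (7.2),

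$$\kappa'\delta\le2\lambda\sqrt N\,\|h\|\le C\lambda\sqrt N\,R^2,$$

which contradicts (7.3) for large $N$.

Every early iteration is therefore an ascent step. By (2.1) and (7.3), it replaces $D$ by at most $(1-1/C)D$. Also, if $R\le R_0$, then $t=1$ and (7.2) bounds the next $R$ by $C_1R^2$, for some constant $C_1$.

Initially $D\le CN$. After $O(\log N)$ iterations, either a late iteration has been reached or $R\le\min\{R_0,1/(2C_1)\}$. In the second case $R$ then decreases quadratically. Since $d\ge2^{-CN}$, a late iteration is reached after $O(\log N)$ more steps.

*Conclusion.* At the first late iteration, $|\Sigma|=O(\log N)$. By Lemma 3.1(i), at least $2^N/N^C$ words survive. By Proposition 6.1, each late iteration with an unfinished bundle removes exactly one of them. Lemma 6.3(iii) finishes the proof. □

## 8 Linear programs and saturated networks

So far the accuracy $\varepsilon$ was exponentially small. We now show that, near saturation, even a finite delay can be out of reach. The argument goes through the minimum congestion problem. For a bundle, set

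$$\mu(\hat X):=\min_{x\in\hat X}\max_j(x_j-\rho)=\max\{\hat\varphi(h):h\ge0,\ \mathbf 1^\top h=1\},$$

and define $\mu(X)$ likewise. These numbers do not depend on $\rho$. They are positive, by (5.2) and Lemma 5.2.

**Theorem 8.1** *Every complete, unfinished bundle has $\mu(\hat X)>\mu(X)$. Start linear column generation from the complete bundle with $\Sigma=\emptyset$. Then its first $2^N-1$ masters have unfinished bundles, hence are not optimal, whatever dual solutions and shortest paths are chosen.*

*Proof* Let $(\hat x,h)$ be a primal-dual solution of the master, and set $e:=\hat x-\bar y$. Then $h^\top e=\hat\varphi(h)=\max_je_j>0$. Since $\mathbf 1^\top e=0$,

$$\|e\|\le2n\max_je_j\le2n\operatorname{dist}(\bar y,\hat X).$$

So every optimal dual solution is admissible. By Proposition 6.1, the $2^N$ survivors are removed one at a time, until only one is left.

Now suppose that a complete, unfinished bundle has $\mu(\hat X)=\mu(X)$. Let $h$ be an optimal dual solution for $X$. Then $\hat\varphi(h)\ge\varphi(h)=\mu(\hat X)$, so $h$ is also optimal for $\hat X$, hence admissible. Proposition 6.1 gives $\varphi(h)<0$, contradicting $\varphi(h)=\mu(X)>0$. □

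**Corollary 8.2** *There is a rational load $\rho<1$, of size polynomial in $N$, for which* (1.1) *is feasible and the following holds. Start from the complete bundle with $\Sigma=\emptyset$. Run linear column generation, or any method of Theorem 7.1, including* `Ncp` *with center $\bar u$. Then none of the first $2^N-1$ masters has a bundle carrying a flow of finite delay.*

*Proof* Let $\mu_1$ be the smallest $\mu(\hat X)$ over all complete, unfinished bundles, and take $\rho:=1-\mu_1$. By (5.2), $\rho\ge1/2$. The number $\mu_1$ has polynomial size: it is the value of a linear program with $O(N)$ rows, coefficients in $\{0,\pm1\}$ and right-hand sides of $O(N)$ bits.

By Theorem 8.1, $\rho+\mu(X)<1$, so (1.1) is feasible. On the other hand, every flow carried by a complete, unfinished bundle has some $x_j\ge1$. Apply Theorems 7.1 and 8.1. □

## 9 Discussion

Second-order information, a separate model per commodity and unlimited memory do not together give a polynomial bound. This remains so when the delay is almost perfectly conditioned. The small iteration counts reported in [16] must therefore come from properties of the instances. Ours are artificial: the demands that run the counter are exponentially smaller than the background traffic.

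Two restrictions in our statements cannot simply be dropped.

- At half load, the accuracy must be exponentially small. An iteration of exact path generation does at least as well as a Frank-Wolfe step, so its iteration count is polynomial in $N$ and $1/\varepsilon$.
- Theorem 7.1 needs some bound on the condition number. Take $h$ with $\varphi(h)>0$, and $e\in\hat X-\bar y$ minimizing $h^\top e$. Since $h^\top e>0$, some positive definite matrix maps $h$ to $e$. The corresponding quadratic stabilizer produces the true ascent direction $h$ at once.

Other restrictions may be due to the proof. We prescribe the initial paths, and we treat general stabilizers only from the center $\bar u$. We do not treat a bounded number of commodities, or a model that aggregates all commodities into one cut.

Finally, the construction shows where the time is lost. The counter generates exponentially many paths out of $O(N)$ arcs, and the master cannot recombine their pieces. Suppose instead that each commodity may use every path made of arcs already generated for it, as in [20]. Then every iteration of exact path generation but the last brings a new arc to some commodity, and at most $nK+1$ iterations are needed.

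## References

1. Balas, E., Jeroslow, R.: Canonical cuts on the unit hypercube. SIAM J. Appl. Math. **23** (1972)
2. De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J. Comput. **49** (2020)
3. Ding, M., Kyng, R., Probst Gutenberg, M., Zhang, P.: Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. In: ICALP (2022)
4. Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)
5. Du, Y., Ruszczyński, A.: Rate of convergence of the bundle method. J. Optim. Theory Appl. **173** (2017)
6. Fiedler, M., Pták, V.: Some generalizations of positive definiteness and monotonicity. Numer. Math. **9** (1966)
7. Ford, L.R., Fulkerson, D.R.: A suggested computation for maximal multi-commodity network flows. Manag. Sci. **5** (1958)
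8. Frangioni, A.: Generalized bundle methods. SIAM J. Optim. **13** (2002)
9. Garber, D., Hazan, E.: A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim. **26** (2016)
10. Gomory, R.E.: An algorithm for integer solutions to linear programs. In: Recent Advances in Mathematical Programming. McGraw-Hill (1963)
11. Itai, A.: Two-commodity flow. J. ACM **25** (1978)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III. Academic Press (1972)
13. Klein, P., Young, N.E.: On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput. **44** (2015)
14. Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank-Wolfe optimization variants. In: NIPS (2015)
15. Larsson, T., Patriksson, M.: Simplicial decomposition with disaggregated representation for the traffic assignment problem. Transp. Sci. **26** (1992)
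16. Lemaréchal, C., Ouorou, A., Petrou, G.: A bundle-type algorithm for routing in telecommunication data networks. Comput. Optim. Appl., DOI 10.1007/s10589-007-9160-7
17. Leventhal, T., Nemhauser, G., Trotter, L.: A column generation algorithm for optimal traffic assignment. Transp. Sci. **7** (1973)
18. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
19. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
20. Sadykov, R., Vanderbeck, F.: Column generation for extended formulations. EURO J. Comput. Optim. **1** (2013)
21. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5** (1973)
22. Zhou, S., Gupta, S., Udell, M.: Limited memory Kelley's method converges for composite convex and submodular objectives. In: NeurIPS (2018)
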